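\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{example}{Counter-Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A Sharp Law for the Worst-Case Cost of Sampling\\
in Differential Games, with Applications to Drug Dosing}
\author{Claude}
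\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi Reachability (HJR) yields controllers that observe and act continuously, whereas a drug regimen is revised only every $h$ units of time. Against an adversary, the known loss of value is $O(\sqrt h)$ in general and $O(h)$ for additive inputs. We determine the worst-case loss for each way in which control and disturbance can interact.
Consider $\dot x=G(x,t)\ph(u,d)$ on a finite horizon, with $G$ bounded and Lipschitz and $\ph$ continuous on compact input sets. From $\ph$ we define a static convex-geometric quantity $\kappa(h)$, and we show that every Lipschitz task loses $O(\kappa(h)+h)$.
For every system $\dot x=\ph(u,d)$, the worst loss over reactive tasks, in which the players also exchange messages, lies between $\kappa(h)/3$ and $2\kappa(h)+O(h)$. If the Hamiltonian is a difference of support functions, one fixed avoid task obeys the same bounds once additive inputs are appended.
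We also turn uniformly $\ep$-accurate multi-target value functions into a regimen that has no switching conditions and loses $O(\kappa(h)+h+\ep/h)$.
For one drug whose bioavailability and clearance range over a compact convex set, the worst loss over systems and reactive tasks is $O(h)$ exactly when that set is a product of intervals. It has order $h\log(1/h)$ for an ellipse, and every order $h^\alpha$ with $1/2\le\alpha<1$ occurs.
\end{abstract}

\section{INTRODUCTION}
Hamilton-Jacobi Reachability (HJR) treats a control task as a game against a disturbance, and its value function gives the margin by which the task can be guaranteed \cite{survey}. Value functions of composite tasks can often be assembled from those of simple ones \cite{bellman,policies}. Hirsch, Sharpless, and Herbert \cite{source} proved such decompositions against an adversary for the reach-always-avoid (RAA) and reach-reach (RR) tasks and applied them to drug dosing. They later treated any number of targets \cite{followup}.

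Two obstacles to using these values are noted in \cite{source}. The continuous regimen must still be made discrete, and the conditions for switching between component controllers may misbehave when the computed values are inaccurate. Both raise the question of how much of the value an implementable controller retains.

Games played in periods of length $h$ go back to the foundations of the subject \cite{friedman}. The extremal-shift method of Krasovskii and Subbotin loses $O(\sqrt h)$ \cite{ks}, and viscosity arguments give the same order for time discretizations \cite{souganidis}. Bokanowski and Warin \cite{bw} obtained $O(h)$ for the Euler scheme when the dynamics are $f_1(x,u)+f_2(x,d)$ with convex velocity sets. A numerical case study of sample-and-hold losses appears in \cite{braun}. In repeated games, approachability of a fixed set \cite{blackwell} can be fast or slow \cite{mp}, and curvature is known to improve rates in online prediction \cite{hlgs}.

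Dosing models are not additive once the absorbed fraction of a dose is uncertain, and the results above do not say which rate then applies. We show that the worst-case rate is set by a single trade-off. One encloses the game in an additive game, pays for the resulting error in the Hamiltonian, and pays $h$ times the diameter of the enclosing disturbance set. No other method of sampled control does substantially better in the worst case.

\textbf{Contributions:} For Lipschitz systems $\dot x=G(x,t)\ph(u,d)$,
(i) we bound the sampling loss of all Lipschitz tasks by this trade-off;
(ii) we prove a matching lower bound for every $\ph$ using reactive tasks, and for a fixed avoid task under the extra conditions of Theorem~\ref{thm:lower}(b);
(iii) we give a regimen for multi-target tasks that tolerates uniform errors in the value functions; and
(iv) we compute worst-case rates for one drug with uncertain bioavailability and clearance.

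\textbf{Structure:} Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:sampled} defines sampled regimens and the trade-off. Section~\ref{sec:theory} states the general theorems, and Section~\ref{sec:dosing} applies them to dosing. The proofs are in the appendix.

\section{HJR Setup and Background}\label{sec:setup}

\begin{notation}
Bold letters denote functions of time. We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|$ for the supremum norm in time. For a nonempty compact convex set $B$, let $\ell_B(p):=\min_{b\in B}p\cdot b$. Thus $B\subset B'$ iff $\ell_B\ge\ell_{B'}$, and $\ell_{B+B'}=\ell_B+\ell_{B'}$.
\end{notation}

\subsection{Setup}
On the horizon $[0,T]$ we study
\begin{equation}\label{eq:dyn}
\dot\bx(\tau)=G(\bx(\tau),\tau)\,\ph(\bu(\tau),\bd(\tau)),\qquad \bx(0)=x_0,
\end{equation}
with measurable control $\bu$ and disturbance $\bd$.

\begin{assumption}\label{as:phi}
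The input sets $\U$ and $\D$ are nonempty compact subsets of Euclidean spaces, and $\ph:\U\times\D\to\R^m$ is continuous, with $|\ph|\le M$.
\end{assumption}
\begin{assumption}\label{as:G}
The map $G:\R^n\times[0,T]\to\R^{n\times m}$ satisfies $|G|\le L$ and is $L$-Lipschitz in each argument.
\end{assumption}

Both assumptions hold throughout. We need neither convexity nor Isaacs' condition. Constants $C$ depend only on $L$, $M$, and $T$ unless stated otherwise.

We call $\ph$ the \emph{input map}. A drift is included by letting one coordinate of $\ph$ equal $1$, so \eqref{eq:dyn} covers all dynamics that are polynomial in $(u,d)$ with bounded Lipschitz coefficients. The \emph{integrator} of $\ph$ is the case $G=I$, $x_0=0$. Its Hamiltonian is
\[
H(p):=\max_{u\in\U}\min_{d\in\D}p\cdot\ph(u,d).
\]

\subsection{Payoffs and values}
Let $\X$ be the set of $LM$-Lipschitz paths starting at $x_0$. A \emph{task} is a payoff $J:\X\to\R$ that is $1$-Lipschitz for $\|\cdot\|$. Temporal logic robustness metrics with $1$-Lipschitz predicates are examples. An adversary strategy $\sigma:\bu\mapsto\bd$ is \emph{non-anticipative} if, for every $s$, the signal $\sigma[\bu]$ on $[0,s)$ is determined a.e.\ by $\bu$ on $[0,s)$ \cite{ek}. The value is
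\[
V:=\inf_\sigma\sup_\bu J(\bx).
\]

Our main example has an obstacle function $q(x,\tau)$ and target functions $r_1(x,\tau),\dots,r_K(x,\tau)$, all $1$-Lipschitz in each argument. For $S\subset\{1,\dots,K\}$, let $V_S(x,t)$ be the value, from state $x$ at time $t$, of
\begin{equation}\label{eq:JS}
J_S:=\min\Big\{\min_{\tau\in[t,T]}q(\bx(\tau),\tau),\ \min_{i\in S}\max_{\tau\in[t,T]}r_i(\bx(\tau),\tau)\Big\}.
\end{equation}
An empty minimum is $+\infty$. One target gives the RAA task, and two targets with a large constant $q$ give the RR task. The functions $V_S$ are those produced by the decompositions in \cite{source,followup}.

\section{Sampled Regimens and Additive Envelopes}\label{sec:sampled}

\subsection{Sampled values}
Let $h=T/N$ and $t_k=kh$. We call $[t_k,t_{k+1})$ \emph{period $k$}.

\begin{definition}[Regimen]
A \emph{regimen} chooses, at each $t_k$, the control signal for period $k$ as a function of $\bx(t_0),\dots,\bx(t_k)$. The \emph{sampled value} $V_h$ is the supremum over regimens of $\inf_\bd J(\bx)$, and $V-V_h$ is the \emph{loss}.
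\end{definition}

When $\U$ is convex and $\ph$ is affine in $u$, the regimens we construct hold one dose constant in each period. Our lower bounds apply to all regimens.

In reactive synthesis, specifications involve signals from the environment and responses to them \cite{reactive}. For example, a treatment goal may be revised in mid-course, or a report may fall due. We model this as follows.

\begin{definition}[Reactive task]
A \emph{reactive task} has finitely many distinct message times. At each one, a designated player announces an element of a given nonempty set. The payoff $J(\bx,\omega)$ is bounded, and is $1$-Lipschitz in $\bx\in\X$ for each list $\omega$ of messages.
\end{definition}

Here non-anticipativity means that the adversary's signal on $[0,s)$ and its messages up to time $s$ depend only on the controller's signal and messages before $s$. A regimen bases each control and message on the samples and messages received so far. The infimum in $V_h$ includes the adversary's messages. Ordinary tasks are reactive tasks with no messages.

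\subsection{The Hamiltonian does not determine the loss}

\begin{example}
Consider two planar integrators with the avoid payoff $J=-\|\bx\|$. Both have $H\equiv0$, and hence $V=0$ (Lemma~\ref{lem:cone}).

First let $\ph=u+d$, with $u$ and $d$ in the unit disc. Holding $u=-\bx(t_k)/h$ keeps $|\bx|\le h$, so the loss is at most $h$.

Next let $\ph=du$, with $u$ on the unit circle and $d\in[-1,1]$, as in balancing games \cite{spencer}. The average of $|p\cdot u|$ over unit vectors $p$ is $2/\pi$. For any control signal on a period, the adversary can therefore produce either of two displacements $\pm hv$ with $|v|\ge2/\pi$. One of them increases $|\bx|^2$ by at least $h^2|v|^2$, so the loss is at least $(2/\pi)\sqrt{Th}$.
\end{example}

\subsection{Additive envelopes}
For a Borel probability measure $\mu$ on $\U$, let $F(\mu)$ be the compact convex set with
\[
\ell_{F(\mu)}(p)=\int\min_{d\in\D}p\cdot\ph(u,d)\,\mu(\mathrm du).
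\]
Every $\mu$ is the distribution of some control signal on a period. Under that signal, the mean of $\ph$ over the period lies in $F(\mu)$. For a point mass we write $F(u)=\conv\ph(u,\D)$.

\begin{definition}[Envelope]
A compact convex set $B\subset\R^m$ is an \emph{envelope} if
\[
A_B:=\{a\in\R^m: F(\mu)\subset a+B\text{ for some }\mu\}
\]
is nonempty. Its Hamiltonian and its \emph{defect} are
\begin{align*}
H_B(p)&:=\max_{a\in A_B}p\cdot a+\ell_B(p),\\
\delta(B)&:=\max_{|p|=1}\big(H(p)-H_B(p)\big).
\end{align*}
The envelope is \emph{exact} if $\delta(B)=0$. We set
\begin{equation}\label{eq:kappa}
\kappa(h):=\inf_B\big\{T\delta(B)+h\diam B\big\}.
\end{equation}
\end{definition}

The set $A_B$ is compact and convex, because $\ell_{F(\mu)}(p)$ is affine and weakly continuous in $\mu$. Moreover, $H_B\le H$ and $\diam A_B\le\diam B+2M$. The function $H_B$ is the Hamiltonian of the additive game with velocity $a+b$, control $a\in A_B$, and disturbance $b\in B$. Formula \eqref{eq:kappa} has the form of a $K$-functional from interpolation theory \cite{bl}.

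If $\U$ is convex and $\ph$ is affine in $u$, then $F(\bar u)\subset F(\mu)$ for the mean $\bar u$ of $\mu$. In that case point masses suffice in the definition of $A_B$.

\section{Theoretical Results}\label{sec:theory}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
For every ordinary or reactive task,
\[
0\le V-V_h\le C\big(\kappa(h)+h\big).
\]
For the integrator, $V-V_h\le2\kappa(h)+4Mh$.
\end{theorem}
\begin{proof}See appendix.\end{proof}

The regimen behind this bound runs a simulated path $\bg$ in $\R^m$, with $\bg(0)=0$, beside the true system. This is a guide in the sense of \cite{ks}. Fix an envelope $B$, and for $b\in B$ put
\[
Q_b:=\{w: |w|\le M,\ \dist(w,A_B+b)\le\delta(B)\}.
\]
Start from any $a_0\in A_B$ and $b_0\in B$. In period $k$, the \emph{exchange regimen} proceeds as follows.
\begin{enumerate}
\item Apply a signal whose distribution $\mu_k$ satisfies $F(\mu_k)\subset a_k+B$.
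\item Move $\bg$ with velocities in $Q_{b_k}$, chosen according to the task. Let $w_k$ be their mean.
\item At $t_{k+1}$, choose $v_k\in F(\mu_k)$ minimizing
\[
|\bx(t_{k+1})-\bx(t_k)-hG(\bx(t_k),t_k)v_k|.
\]
Set $b_{k+1}:=v_k-a_k$, and let $a_{k+1}$ be the point of $A_B$ nearest to $w_k-b_k$.
\end{enumerate}
The guide thus receives the system's disturbance one period late, and the system receives the guide's control one period late. Delaying inputs is a classical device for additive games \cite{friedman}. The envelope makes it available for every $\ph$.

The next theorem is the converse. Its proof extracts an envelope from an arbitrary regimen.

\begin{theorem}\label{thm:lower}
(a) Let $\Lambda(h)$ be the supremum of the loss over reactive tasks for the integrator of $\ph$. Then
\[
\tfrac13\kappa(h)\le\Lambda(h)\le2\kappa(h)+4Mh.
\]
For any system whose $G$ has a bounded Lipschitz left inverse, the corresponding supremum is at least $c\kappa(h)$, with $c>0$ independent of $h$.

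(b) Suppose $H$ is a difference of support functions, that is, $H(p)=\max_{a\in A^0}p\cdot a+\ell_{B^0}(p)$ for compact convex sets $A^0,B^0$. Append a control $u'\in B^0$ and a disturbance $d'\in A^0$ to obtain
\begin{equation}\label{eq:aug}
\dot\bx=\ph(\bu,\bd)-\bu'-\bd',\qquad\bx(0)=0.
\end{equation}
Then the single avoid task $J=-\|\bx\|$ satisfies
\[
\tfrac13\kappa(h)\le V-V_h\le2\kappa(h)+O(h),
\]
where $\kappa$ is that of the original map $\ph$.
\end{theorem}
\begin{proof}See appendix.\end{proof}

Part (a) uses the fact that a regimen does not see the state between samples. Part (b) uses only that its control is committed for a period. The hypothesis of (b) holds, for instance, if $H$ is convex, concave, piecewise linear, or $C^2$ away from the origin.

\begin{corollary}\label{cor:first}
We always have $\kappa(h)\le8M\sqrt{Th}$. Moreover, $\Lambda(h)=O(h)$ if and only if $\ph$ has an exact envelope.
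\end{corollary}
\begin{proof}See appendix.\end{proof}

The classical square-root bound comes from taking $B$ to be a ball. An additive map $\ph_1(u)+\ph_2(d)$ has the exact envelope $\conv\ph_2(\D)$. By the corollary, an enclosing additive game with the same Hamiltonian is the only possible reason for a first-order loss on all reactive tasks.

We now turn to inaccurate value functions for the tasks \eqref{eq:JS}. Suppose we are given functions $\hat V_S$, with no regularity assumed. Let the guide move with constant velocity $w_k$ in period $k$, and set $y_0=x_0$ and
\begin{align}
y_{k+1}&:=y_k+hG(y_k,t_k)w_k,\nonumber\\
m_i^k&:=(LM+1)h+\max_{j\le k}r_i(y_j,t_j),\nonumber\\
\hat\Psi_k&:=\max_S\min\Big\{\hat V_S(y_k,t_k),\ \min_{i\notin S}m_i^k\Big\}.\label{eq:score}
\end{align}

\begin{theorem}\label{thm:inexact}
Let $\ep>0$, and suppose $|\hat V_S-V_S|\le\ep$ everywhere for all $S$. Take an envelope with $T\delta(B)+h\diam B\le\kappa(h)+h$. Run the exchange regimen, choosing $w_k\in Q_{b_k}$ to maximize $\hat\Psi_{k+1}$ within $\ep$. Then, for every disturbance and $S_*=\{1,\dots,K\}$,
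\[
J_{S_*}(\bx)\ge V_{S_*}(x_0,0)-C\big(\kappa(h)+h+\ep/h\big).
\]
\end{theorem}
\begin{proof}See appendix.\end{proof}

This regimen uses no gradients and never commits to a switch, because \eqref{eq:score} reconsiders at each step which targets count as reached. Taking $h$ of order $\ep^{2/3}$ gives a loss $O(\ep^{1/3})$ for every $\ph$. With an exact envelope, $h$ of order $\sqrt\ep$ gives $O(\sqrt\ep)$. The constant $C$ does not depend on $K$, although $\ep$ must include any errors accumulated in computing the $\hat V_S$.

\section{Applications to Optimal Dosing}\label{sec:dosing}

\subsection{Example 1: Additive inputs}
The two models in \cite{source} have input maps $(u,d_1,d_2)$ and $(1,u_1+d_1,u_2+d_2)$. Both are additive. After $G$ is cut off outside the physiological range, Theorem~\ref{thm:inexact} gives piecewise constant regimens for their RAA and RR tasks that lose $O(h+\ep/h)$.

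\subsection{Example 2: First-pass metabolism}
Suppose a fraction $d_1$ of an oral dose reaches the blood, and the rest is converted to a toxic metabolite. Let $d_2$ scale the clearance. With $\bx_1$ the drug level, $\bx_2$ the metabolite level, and $\bx_3$ the cumulative exposure, a simple model is
\begin{align*}
\dot\bx_1&=\bu\bd_1-k_1\bd_2\bx_1,\\
\dot\bx_2&=\bu(1-\bd_1)+k_1\bd_2\bx_1-k_2\bx_2,\qquad \dot\bx_3=\bx_1.
\end{align*}
Its input map is
\begin{equation}\label{eq:drug}
\ph(u,d)=\big(1,\ ud_1,\ u(1-d_1),\ d_2\big),\qquad\U=[0,1].
\end{equation}
Both uncertain quantities depend on liver function, so they need not vary independently. The shape of their joint range decides the rate.

\begin{theorem}\label{thm:drug}
Let $\ph$ be given by \eqref{eq:drug}, with $\D\subset\R^2$ compact and convex. As $h\to0$, with constants depending on $\D$ and $T$:
\begin{enumerate}
\item[(i)] If $\D$ is a product of intervals, $\kappa(h)=O(h)$. Otherwise $\kappa(h)\ge c\,h\log(1/h)$ for some $c>0$.
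\item[(ii)] If $\D$ is a solid ellipse, $\kappa(h)=\Theta(h\log(1/h))$.
\item[(iii)] If $2<\gamma<\infty$ and $\D$ is a translated and scaled copy of $\{|d_1+d_2|^\gamma+|d_1-d_2|^\gamma\le1\}$, then $\kappa(h)=\Theta(h^{\gamma/(2\gamma-2)})$.
\item[(iv)] If $\partial\D$ contains a segment parallel to neither axis, $\kappa(h)=\Theta(\sqrt h)$.
\end{enumerate}
In (iii) and (iv), one fixed avoid task for a planar system \eqref{eq:dyn} with constant $G$ has a loss of the stated order. The logarithmic lower bound holds for one fixed avoid task after additive inputs are appended to such a system.
\end{theorem}
\begin{proof}See appendix.\end{proof}

The upper bounds apply to every system \eqref{eq:dyn} driven by \eqref{eq:drug}, with any number of compartments. The lower bounds concern the worst such system, and a particular model may do better. For a disc, the shape used in \cite{source}, uncertain bioavailability costs a logarithm. If a single parameter moves both quantities along a line, the worst-case loss is of order $\sqrt h$.

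\section{Conclusions}
The worst-case cost of sampling is determined, up to constant factors and $O(h)$, by how well the input map can be enclosed in an additive game. The same enclosure turns inaccurate decomposed value functions into a regimen with a guaranteed margin. We have not determined the rate for ordinary tasks on an arbitrary given system without appended inputs, and we do not claim that the dependence on $\ep$ in Theorem~\ref{thm:inexact} is optimal. Value errors that are small only on average also remain to be treated.

\appendix
For an $M$-Lipschitz path $\bz$ in $\R^m$ with $\bz(0)=0$, let $X[\bz]\in\X$ solve $\dot\bx=G(\bx,\tau)\dot\bz$. We use the standard fact that, for fixed $p$, a minimizer of $p\cdot\ph(u,\cdot)$ can be chosen as a Borel function of $u$.

\begin{lemma}\label{lem:ode}
We have $\|X[\bz]-X[\tilde\bz]\|\le C\|\bz-\tilde\bz\|$. If $v_k$ is the mean of $\dot\bz$ on period $k$, every solution of $\dot\bx=G(\bx,\tau)\dot\bz$ on that period satisfies
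\begin{equation}\label{eq:step}
|\bx(t_{k+1})-\bx(t_k)-hG(\bx(t_k),t_k)v_k|\le Ch^2.
\end{equation}
Any sequence that starts at $x_0$ and satisfies \eqref{eq:step} for all $k$ stays within $Ch$ of $X[\bz](t_k)$.
\end{lemma}
\begin{proof}
With $\bx=X[\bz]$ and $\tilde\bx=X[\tilde\bz]$,
\[
\dot\bx-\dot{\tilde\bx}=\big(G(\bx,\tau)-G(\tilde\bx,\tau)\big)\dot\bz+G(\tilde\bx,\tau)(\dot\bz-\dot{\tilde\bz}).
\]
The map $\tau\mapsto G(\tilde\bx(\tau),\tau)$ is $L(LM+1)$-Lipschitz. Integration by parts therefore bounds the integral of the last term by $C\|\bz-\tilde\bz\|$, and Gronwall's inequality gives the first claim. The same Lipschitz bound gives \eqref{eq:step}. The last claim follows from the discrete Gronwall inequality.
\end{proof}

The next two lemmas use Blackwell's argument \cite{blackwell}.

\begin{lemma}\label{lem:force}
Let $B$ be an envelope, $b\in B$, $I$ a time interval, and $\eta>0$. Some non-anticipative strategy on $I$ ensures, for every control, that $\int_I\ph$ is within $\eta$ of $|I|\,Q_b$.
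\end{lemma}
\begin{proof}
Each $F(u)$ meets $Q_b$. Otherwise we could separate $F(u)$ from the closed $\delta(B)$-neighborhood of $A_B+b$ and obtain a unit vector $p$ with
\[
\ell_{F(u)}(p)>\max_{a\in A_B}p\cdot a+p\cdot b+\delta(B)\ge H(p),
\]
which is impossible. Hence $\min_dp\cdot\ph(u,d)\le\max_{w\in Q_b}p\cdot w$ for all $p$ and $u$.

Split $I$ into $j$ pieces of length $s$. Let $e_i$ be the integral of $\ph$ over the first $i$ pieces minus its nearest point in $isQ_b$. On the next piece, the adversary minimizes $e_i\cdot\ph(\bu(\tau),\cdot)$. Let $w\in Q_b$ maximize $e_i\cdot w$. Adding $sw$ to the previous nearest point gives a point of $(i+1)sQ_b$, by convexity. Comparison with this point yields $|e_{i+1}|^2\le|e_i|^2+4M^2s^2$. Thus $|e_j|\le2M|I|/\sqrt j$, and we take $j$ large.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\mathcal K$ be a closed convex cone, and suppose $H\ge0$ on its dual cone. For the integrator, the task $J=-\max_\tau\dist(\bx(\tau),\mathcal K)$ has $V=0$.
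\end{lemma}
\begin{proof}
Let $p_k$ be the vector from $\bx(t_k)$ to its projection on $\mathcal K$. It lies in the dual cone. Holding a control that attains $H(p_k)$ gives $|p_{k+1}|^2\le|p_k|^2+M^2h^2$ against any strategy. Hence $0\ge V\ge-M\sqrt{Th}-Mh$ for every $h=T/N$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $E:=T\delta(B)+2h\diam B+3Mh$. However the guide velocities in $Q_{b_k}$ are chosen, the exchange regimen ensures $\|\bx-X[\bg]\|\le CE$. For the integrator, $\|\bx-\bg\|\le E$.
\end{lemma}
\begin{proof}
The regimen is well defined, since $v_k\in a_k+B$ gives $b_{k+1}\in B$. By convexity $w_k\in Q_{b_k}$, so $w_k=a_{k+1}+b_k+\xi_k$ with $|\xi_k|\le\delta(B)$. Thus
\[
v_k-w_k=(a_k-a_{k+1})+(b_{k+1}-b_k)-\xi_k.
\]
Let $\hat\bz$ start at $0$ and have slope $v_k$ on period $k$. Summing the last identity gives
\begin{align*}
|\hat\bz(t_k)-\bg(t_k)|&\le h\diam A_B+h\diam B+T\delta(B)\\
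&\le E-Mh.
\end{align*}
Both paths are $M$-Lipschitz, so $\|\hat\bz-\bg\|\le E$.

The true mean of $\ph$ on period $k$ lies in $F(\mu_k)$ and satisfies \eqref{eq:step}. Hence the minimizer $v_k$ satisfies \eqref{eq:step} too. Lemma~\ref{lem:ode} now gives $\|\bx-X[\hat\bz]\|\le Ch$ and then the first claim. For the integrator, $\bx(t_k)=\hat\bz(t_k)$ and $\bx$ is $M$-Lipschitz, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A regimen and a non-anticipative strategy determine a play, by induction over the sampling and message times. Hence $V_h\le V$.

Fix an envelope $B$. Partition $[0,T]$ by the sampling and message times, into $P$ intervals. Consider the following game of perfect information. At each partition point, the scheduled message, if any, is sent. The adversary then picks $b\in B$, the controller picks $w\in Q_b$, and $\bg$ has slope $w$ until the next point. The payoff is $J(X[\bg],\omega)$. There are finitely many moves and the payoff is bounded. Backward induction therefore gives a value $\Gamma$ and, for each $\eta>0$, $\eta$-optimal strategies for both players.

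\emph{Comparison with $V$.} The adversary in the original game simulates this game with its $\eta$-optimal strategy, passing messages between the two. After choosing $b$ on an interval $I$, it uses Lemma~\ref{lem:force}. It then records, as the controller's move, some $w\in Q_b$ with $|\int_I\ph-|I|w|\le\eta$. This strategy is non-anticipative.

The paths $\bz=\int\ph$ and $\bg$ differ by at most $P\eta$ at partition points, so $\|\bz-\bg\|\le P\eta+Mh$. Also $\bx=X[\bz]$ and $J(X[\bg],\omega)\le\Gamma+\eta$. Applying Lemma~\ref{lem:ode} and letting $\eta\to0$ gives
\[
V\le\Gamma+Ch,
\]
with $Mh$ in place of $Ch$ for the integrator.

\emph{Comparison with $V_h$.} The controller runs the exchange regimen. It takes the guide velocities and its messages from its $\eta$-optimal strategy, recording $b_k$ as the adversary's choice throughout period $k$. This uses only the samples and messages already received, so it is a regimen. It ensures $J(X[\bg],\omega)\ge\Gamma-\eta$. By Lemma~\ref{lem:track},
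\[
V_h\ge\Gamma-CE,
\]
with $E$ in place of $CE$ for the integrator. Combine the two comparisons and take the infimum over $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
$(\le)$ In (a), this is Theorem~\ref{thm:upper}. In (b), the Hamiltonian of \eqref{eq:aug} vanishes identically. If $B$ is an envelope for $\ph$, then $B-A^0$ is one for \eqref{eq:aug}, and its set of translations contains $A_B-B^0$. Its Hamiltonian is thus at least $H_B-H$, and its defect is at most $\delta(B)$. The quantity \eqref{eq:kappa} for \eqref{eq:aug} is therefore at most $\kappa(h)+h\diam A^0$, and Theorem~\ref{thm:upper} applies.

$(\ge)$ We first treat the integrator in (a). Fix $\eta\in(0,h)$. At $t_k$, the adversary announces $\tilde u_k\in\U$. At $t_{k+1}-\eta$, the controller announces a vector, whose projection on $F(\tilde u_k)$ we call $w_k$. Put
\[
e_k:=\bx(t_k)-h\sum_{j<k}w_j,\qquad J:=-\max_{k\le N}|e_k|.
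\]
In continuous time, the controller can hold $\tilde u_k$ on period $k$ and announce the mean of $\ph$ over $[t_k,t_{k+1}-\eta)$. Hence $V\ge-2MN\eta$. Since $\eta$ is arbitrary, it suffices to show that any regimen guaranteeing $J\ge-\rho$ has $\kappa(h)\le3\rho$.

Fix such a regimen. Let $B_k$ be the closed convex hull of all values of $e_k$ that can occur under it. Then $B_0=\{0\}$, and each $B_k$ lies in the ball of radius $\rho$ about $0$. Define
\[
B:=\frac1T\sum_{k=1}^NB_k,\qquad\text{so that}\quad h\diam B\le2\rho.
\]

Fix a unit vector $p$ and $\eta'>0$. For each $k<N$ separately, choose a history up to $t_k$ whose error satisfies
\begin{equation}\label{eq:extreme}
p\cdot e_k\le\ell_{B_k}(p)+\eta'.
\end{equation}
These histories need not extend one another. After the $k$th one, let the adversary announce a control attaining $H(p)$. The regimen responds with a signal of some distribution $\mu_k$, and later with a vector $w_k$ satisfying
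\begin{equation}\label{eq:w}
p\cdot w_k\ge H(p).
\end{equation}
Neither $\mu_k$ nor $w_k$ depends on $\bd$ during period $k$. For any $p'\in\R^m$, the adversary can minimize $p'\cdot\ph$ pointwise on this period, and the resulting error lies in $B_{k+1}$. Therefore
\[
p'\cdot e_k+h\,\ell_{F(\mu_k)}(p')-h\,p'\cdot w_k\ge\ell_{B_{k+1}}(p')
\]
for all $p'$. Sum over $k$ and divide by $T$. With
\[
\mu:=\frac1N\sum_{k<N}\mu_k,\qquad a:=\frac1T\sum_{k<N}(hw_k-e_k),
\]
we obtain $F(\mu)\subset a+B$. Thus $B$ is an envelope and $a\in A_B$. By \eqref{eq:extreme} and \eqref{eq:w},
\begin{align*}
H_B(p)&\ge p\cdot a+\ell_B(p)\\
&\ge H(p)+\frac1T\sum_{k<N}\big(\ell_{B_{k+1}}(p)-\ell_{B_k}(p)-\eta'\big)\\
&\ge H(p)-\rho/T-\eta'/h.
\end{align*}
The set $B$ depends on neither $p$ nor $\eta'$, so $T\delta(B)\le\rho$. Hence $\kappa(h)\le3\rho$.

This argument is unchanged if the regimen learns the entire past at each sampling time. Now suppose $G$ has a bounded Lipschitz left inverse $G^\dagger$. The map $Z[\bx](\tau):=\int_0^\tau G^\dagger(\bx,s)\dot\bx\,\mathrm ds$ recovers $\int\ph$ along trajectories. It is Lipschitz on $\X$, by the integration by parts in Lemma~\ref{lem:ode}. Applying the task above to $Z[\bx]$ and dividing by this Lipschitz constant completes (a).

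In (b), Lemma~\ref{lem:cone} with $\mathcal K=\{0\}$ gives $V=0$. Take a regimen guaranteeing $\|\bx\|\le\rho$, put $e_k:=\bx(t_k)$, and define $B_k$ and $B$ as before. After a history satisfying \eqref{eq:extreme}, the regimen commits to a signal $\bu$ with distribution $\mu_k$ and a signal $\bu'$ with mean $\bar u'\in B^0$. Let the adversary hold a $d'\in A^0$ maximizing $p\cdot d'$. Then $w_k:=\bar u'+d'$ satisfies \eqref{eq:w} and does not depend on $\bd$ during the period. The same computation gives $\kappa(h)\le3\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
Given a unit vector $p$, let $u$ attain $H(p)$ and let $v_p$ minimize $p\cdot v$ on $F(u)$. For $R>0$ and $v\in F(u)$,
\[
|v-v_p-Rp|^2\le R^2+4M^2.
\]
A ball of radius $R+2M^2/R$ is therefore an envelope with defect at most $2M^2/R$. Taking $R=M\sqrt{T/h}$ proves the first claim.

An exact envelope gives $\kappa(h)=O(h)$, and so $\Lambda(h)=O(h)$. Conversely, suppose $\Lambda(h)=O(h)$. By Theorem~\ref{thm:lower}, there are envelopes $B^j$ with bounded diameters and $\delta(B^j)\to0$. Translate them to contain $0$, and pass to a Hausdorff limit $B$. For each unit vector $p$, choose $F(\mu^j)\subset a^j+B^j$ with $p\cdot a^j+\ell_{B^j}(p)\ge H(p)-\delta(B^j)$. Along a subsequence, $a^j\to a$ and $\mu^j\to\mu$ weakly. Then $F(\mu)\subset a+B$ and $p\cdot a+\ell_B(p)\ge H(p)$, so $B$ is exact.
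\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Define $\Psi_k$ by \eqref{eq:score} with $V_S$ in place of $\hat V_S$, so that $|\Psi_k-\hat\Psi_k|\le\ep$. Each $V_S$ is $e^{LMT}$-Lipschitz in $x$, by Gronwall's inequality. Fix $y_0,\dots,y_k$, and let $c$ be the supremum of $\Psi_{k+1}$ over $w_k\in Q_{b_k}$. We claim that
\begin{equation}\label{eq:dpp}
\Psi_k\le c+Ch^2.
\end{equation}

We may assume $\Psi_k>c$. Let $S$ attain $\Psi_k$, so that $m_i^k>c$ for $i\notin S$. As in \cite{source}, we compose a primary adversary strategy with a family of secondary ones. Starting from $(y_k,t_k)$, the adversary uses Lemma~\ref{lem:force} on period $k$, with $b=b_k$ and $\eta=h^2$. By \eqref{eq:step}, for each control there is then a $w\in Q_{b_k}$ such that $\bx(t_{k+1})$ is within $Ch^2$ of $y':=y_k+hG(y_k,t_k)w$.

Compute $m_i^{k+1}$ and $\Psi_{k+1}$ with $y_{k+1}=y'$, and let
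\[
S':=\{i:m_i^{k+1}\le c\}\subset S.
\]
We have $\Psi_{k+1}\le c$, while $m_i^{k+1}>c$ for $i\notin S'$. Hence $V_{S'}(y',t_{k+1})\le c$, and so
\[
V_{S'}(\bx(t_{k+1}),t_{k+1})\le c+Ch^2.
\]
If $t_{k+1}<T$, the adversary continues with an $h^2$-optimal strategy for this value. That choice depends only on the past, so the composite strategy is non-anticipative.

For $i\in S'$ and $\tau\in[t_k,t_{k+1}]$,
\[
r_i(\bx(\tau),\tau)\le r_i(y_k,t_k)+(LM+1)h\le m_i^{k+1}\le c.
\]
On $[t_k,T]$ we thus have $J_S\le J_{S'}\le c+Ch^2$ for every control. Since $\Psi_k\le V_S(y_k,t_k)$, this proves \eqref{eq:dpp}.

The choice of $w_k$ now gives $\Psi_{k+1}\ge\Psi_k-Ch^2-3\ep$. Also $\Psi_0\ge V_{S_*}(x_0,0)$. Hence, for all $k$,
\[
\Psi_k\ge V_{S_*}(x_0,0)-C(h+\ep/h).
\]
Since $V_S\le q$, we have $q(y_k,t_k)\ge\Psi_k$. Since $V_S(y_N,T)\le r_i(y_N,T)$ for $i\in S$, we have $m_i^N\ge\Psi_N$ for every $i$. Finally, by Lemmas~\ref{lem:ode} and \ref{lem:track}, the true trajectory stays within $C(\kappa(h)+h)$ of $y_k$ at all times within $h$ of $t_k$. The theorem follows from the Lipschitz continuity of $q$ and the $r_i$.
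\end{proof}

\begin{lemma}\label{lem:calc}
(a) If $B$ is an envelope and $B'$ is nonempty, compact, and convex, then $B+B'$ is an envelope and $H_{B+B'}\ge H_B$.
(b) An affine image $\tilde\ph=P\ph+v$ has $\tilde\kappa(h)\le|P|\,\kappa(h)$.
\end{lemma}
\begin{proof}
For (a), note that $A_B-b'\subset A_{B+B'}$ for each $b'\in B'$, and choose $b'$ minimizing $p\cdot b'$. For (b), use the envelope $PB$ and the translations $PA_B+v$. The defect in a unit direction $p$ is at most $(H-H_B)(P^\top p)\le|P|\delta(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drug}]
Constants in this proof may depend on $\D$. The maps \eqref{eq:drug} and $(u,ud_1,d_2)$ are affine images of each other. This remains true if the coordinates of $\D$ are translated, reflected, or rescaled. By Lemma~\ref{lem:calc}(b), these changes preserve the order of $\kappa$. We may thus take
\[
F(u)=\{u\}\times S_u\D,\qquad S_u:=\operatorname{diag}(u,1).
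\]

$(\le)$ If $\D$ is a product of intervals, $\ell_{F(u)}(p)$ is affine in $u$, so $H(p)$ is attained at $u=0$ or $u=1$. Then $F(0)+F(1)$ is exact by Lemma~\ref{lem:calc}(a). The upper bound in (iv) is Corollary~\ref{cor:first}.

Consider (iii). For $\lambda\in[1/2,1]$ and a unit vector $\nu$, let $d_\nu$ minimize $\nu\cdot d$ on $S_\lambda\D$. Uniform convexity of the $\gamma$-norm \cite{clarkson} gives a $c>0$, independent of $\lambda$ and $\nu$, with
\begin{equation}\label{eq:uc}
\nu\cdot(d-d_\nu)\ge c|d-d_\nu|^\gamma\qquad(d\in S_\lambda\D).
\end{equation}
The boundary is smooth and positively curved near its two points with vertical normal. After decreasing $c$, inequality \eqref{eq:uc} therefore also holds with exponent $2$ whenever $|\nu_1|\le c$.

For $R>0$, put
\[
\beta(R):=\sup_{s\ge0}\frac{s^2-2cRs^\gamma}{2R}\le CR^{-\gamma/(\gamma-2)}.
\]
By \eqref{eq:uc}, the disc with center $d_\nu+R\nu$ and radius $R+\beta(R)$ contains $S_\lambda\D$. The minimum of $\nu\cdot d$ on this disc is $\nu\cdot d_\nu-\beta(R)$. When exponent $2$ applies, the disc with center $d_\nu+R'\nu$ and any radius $R'\ge1/(2c)$ contains $S_\lambda\D$, and its minimum is exactly $\nu\cdot d_\nu$.

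Let $j_*:=\lceil\log_2(1/h)\rceil$. For $0\le j\le j_*$, put
\[
R_j:=1/(2c)+R\,2^{-j(\gamma-2)/\gamma}.
\]
Let $O_j$ be the centered disc of radius $R_j+\beta(R_j)$, and set $B_j:=\{0\}\times S_{2^{-j}}O_j$ and $B:=\sum_jB_j$.

Given a unit vector $p=(p_0,\bar p)$, choose $u\ge2^{-j_*}$ with $\ell_{F(u)}(p)\ge H(p)-Ch$. Write $u=2^{-j}\lambda$ with $\lambda\in[1/2,1]$ and $0\le j\le j_*$. Let $\nu$ be the direction of $\xi:=S_{2^{-j}}\bar p$, chosen arbitrarily if $\xi=0$. Applying $S_{2^{-j}}$ to the discs above gives
\[
H_{B_j}(p)\ge\ell_{F(u)}(p)-|\xi|\beta(R_j),
\]
and the last term can be dropped if $|\nu_1|\le c$. Otherwise $|\xi|\le2^{-j}/c$, so that term is at most $CR^{-\gamma/(\gamma-2)}$. Lemma~\ref{lem:calc}(a) now yields
\[
\delta(B)\le C\big(h+R^{-\gamma/(\gamma-2)}\big),\qquad\diam B\le C(R+j_*).
\]
Taking $R=h^{-(\gamma-2)/(2\gamma-2)}$ gives the upper bound in (iii).

For an ellipse, exponent $2$ applies in every direction. All the $O_j$ may then have radius $1/(2c)$, which gives $\delta(B)\le Ch$ and $\diam B\le Cj_*$. This is the upper bound in (ii).

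$(\ge)$ Suppose $\D$ is not a product of intervals. Then it misses a corner of its bounding box, which we reflect to be the lower left one. The convex function $\theta\mapsto\min\{d_1:(d_1,\theta)\in\D\}$ is strictly decreasing on some interval. At almost every point of that interval, it has a negative derivative and a second-order Taylor expansion. Translate such a boundary point to the origin and rescale $d_1$. We obtain
\begin{equation}\label{eq:normal}
\D\subset\{d_1+d_2\ge0\},\qquad(-\theta+e(\theta),\theta)\in\D
\end{equation}
for $|\theta|\le\theta_0$, where $0\le e(\theta)\le c_1\theta^2$ and $c_1,\theta_0>0$.

In (iii), we instead center at the minimizer of $d_1+d_2$, and get \eqref{eq:normal} with $0\le e(\theta)\le c_1|\theta|^\gamma$. In (iv), we center at an interior point of the segment, reflect and rescale, and get \eqref{eq:normal} with $e=0$.

In these coordinates, let $\tilde\ph(u,d):=(ud_1,d_2)$. It is a linear image of \eqref{eq:drug}, so its integrator is a planar system \eqref{eq:dyn} with constant $G$. Put $p_s:=(1,s)$. Choosing $u=s$ shows that $\tilde H(p_s)\ge0$ for $s\in[0,1]$.

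\emph{Cases (iii) and (iv).} Take the avoid task with
\[
q(x)=\tfrac12\min\{x_1,\ x_1+x_2\}.
\]
Lemma~\ref{lem:cone} with $\mathcal K=\{q\ge0\}$ gives $V\ge0$. Against any regimen, let the adversary hold in each period one of the two points in \eqref{eq:normal} with parameter $\pm\theta$, using independent fair signs. The control on a period is independent of that period's sign, so $\mathbb E\,\bx_1(T)\le T\max e(\pm\theta)$. Also, $\bx_2(T)$ is $h\theta$ times a sum of $N$ fair signs. Thus, for an absolute constant $c'>0$,
\[
2\,\mathbb E\,q(\bx(T))\le T\max e(\pm\theta)-c'\theta\sqrt{Th}.
\]
The right side is therefore an upper bound for $2V_h$. Take $\theta=\theta_0$ in (iv), and a small multiple of $h^{1/(2\gamma-2)}$ in (iii). This gives the claimed losses, and Theorem~\ref{thm:upper} transfers the bounds to $\kappa$.

\emph{The logarithmic bound.} Let $B$ be an envelope for $\tilde\ph$. If $\sqrt2\,\delta(B)>\sqrt h$, then $T\delta(B)\ge h\log(1/h)$ for small $h$. So assume $\sqrt2\,\delta(B)\le\sqrt h$. The function $g(s):=\ell_B(p_s)$ is concave on $\R$, and its derivative decreases by at most $\diam B$ in total.

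For $s\in[0,1]$, there are $u$ and $a$ with $\tilde\ph(u,\D)\subset a+B$ and $p_s\cdot a+g(s)\ge-\sqrt h$. Test this inclusion in direction $p_{s+\zeta}$ at the point in \eqref{eq:normal}. For all $\zeta\in\R$ and $|\theta|\le\theta_0$,
\begin{equation}\label{eq:test}
(s+\zeta-u)\theta+u\,e(\theta)\ge\zeta a_2+g(s+\zeta)-g(s)-\sqrt h.
\end{equation}

Fix $\theta:=\min\{\theta_0,1/(48c_1)\}$, and suppose $s\ge12\sqrt h/\theta$. Since $e(\theta)\le\theta/2$, taking $\zeta=0$ in \eqref{eq:test} gives $u\le2s+2\sqrt h/\theta\le4s$. Now put $\zeta=s/3$, and add \eqref{eq:test} for the pairs $(\zeta,-\theta)$ and $(-\zeta,\theta)$:
\begin{align*}
2g(s)-g(s+\zeta)-g(s-\zeta)&\ge2\zeta\theta-8c_1s\theta^2-2\sqrt h\\
&\ge\zeta\theta.
\end{align*}
Hence $g'$ decreases by at least $\theta$ on $(2s/3,4s/3)$. These intervals are disjoint for $s=1,\frac12,\frac14,\dots$, and the number of admissible such $s$ is of order $\log(1/h)$. Thus $\diam B\ge c\log(1/h)$. This proves the bound for $\tilde\kappa$, and by Lemma~\ref{lem:calc}(b) for $\kappa$.

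Finally, the minimax theorem gives
\[
\tilde H(p)=\min_{d\in\D}\big(\max\{0,p_1d_1\}+p_2d_2\big),
\]
where $p_1,p_2$ now denote the coordinates of $p$. If $c_2\ge\max_{d\in\D}|d_1|$, subtracting $c_2|p_1|$ makes each function in this minimum concave. So $\tilde H-c_2|p_1|$ is concave and positively homogeneous, and $\tilde H$ is a difference of support functions. Theorem~\ref{thm:lower}(b) then supplies a fixed planar avoid task with loss at least $\tilde\kappa(h)/3$.
\end{proof}

\end{document}
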